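# A SHORT PROOF OF THE OPTIMALITY CRITERION FOR TWO-STAGE LINEAR PROGRAMS WITH RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the two-stage program of Dantzig and Madansky [1], with constraints

$$Ax + By = b, \qquad x \geqq 0, \qquad y \geqq 0 \tag{1}$$

and cost $c'x+f'y$. Only the vector $b$ is random, and its possible values form a Borel set $\Xi$ of probability one. The decision $x$ is taken before $b$ is seen. It must therefore lie in the convex set $K$ of those $x \geqq 0$ for which (1) has a solution $y$ for every $b\in\Xi$. Once $b$ is known, a recourse $y=y(b,x)$ is chosen to solve

$$By=b-Ax,\qquad y\geqq 0,\qquad f'y=\min, \tag{2}$$

whose dual is to maximize $\pi'(b-Ax)$ subject to $\pi'B\leqq f'$. We call $\bar x\in K$ *optimal* if it minimizes

$$F(x)=c'x+Ef'y(b,x) \tag{3}$$

over $K$. As in [1], we assume throughout that the dual of (2) is feasible and that the expectation in (3) is finite for each $x\in K$. Equations of (1) in which $y$ does not appear and the right side is not random are called *fixed constraints*. We write them as $A_0x=b_0$.

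The central result of [1] is a criterion in terms of expected prices. If $\bar\pi(b)$ solves the dual of (2) at $\bar x$, and $\bar x$ minimizes the linear form $[c'-E\bar\pi'A]x$ over $K$, then $\bar x$ is optimal (theorem 4 of [1], derived there from the saddle point theorem 3). The converse is obtained in [1] when $b$ has finitely many values (theorems 4′ and 6) and at interior points of differentiability (theorem 2). It is left open in general. General distributions were later taken up in [4], [12], and the converse is now a known consequence of the subdifferential calculus of expectations [9].

We prove the criterion and its converse for an arbitrary distribution, under the two assumptions above. The same argument gives the sharper form for finitely many $b$. Sufficiency takes one line, which is well known and for which no improvement is claimed. The simplification is in the proof of necessity. We sort the $b$ according to which coordinates of the optimal recourse are positive. This produces one finite linear program, and its multipliers are the required prices. Beyond elementary linear programming we need only dominated convergence.

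## 2. Optimality conditions

We use three textbook facts [8, chapter 7].

**(a)** If (2) and its dual are feasible, both have optimal solutions, and their values are equal. Some optimal $y$ uses only linearly independent columns of $B$. Given any optimal $y$, a vector $\pi$ is optimal for the dual if and only if $f'-\pi'B$ is nonnegative and vanishes on the *support* $\{j:y_j>0\}$ of $y$.

**(b)** If $\bar u$ minimizes $q'u$ over the points of a polyhedron $P$ that satisfy $Mu=r$, there is a $\theta$ such that $q'(u-\bar u)\geqq\theta'(Mu-r)$ for all $u\in P$. (This is the duality theorem, with the multipliers of the inequalities defining $P$ discarded.)

**(c)** There is a matrix $W$ such that $\{By:y\geqq0\}=\{v:Wv\geqq0\}$.

By (c), $K=\{x\geqq0: WAx\leqq\alpha\}$, where $\alpha_k=\inf_{b\in\Xi}(Wb)_k$. Thus $K$ is a polyhedron, as observed in [13].

By (a), we may take $y(b,x)$ to be a Borel function of $b$. Indeed, a left inverse of each independent set of columns of $B$ gives a candidate that is linear in $b-Ax$. We choose the cheapest feasible candidate, breaking ties in a fixed order. This also shows that (3) is finite whenever $E|b|<\infty$.

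Now fix $\bar x\in K$ and write $\bar y=\bar y(b)=y(b,\bar x)$. Divide $\Xi$ into finitely many classes according to the support of $\bar y(b)$. Let $\Xi_1,\cdots,\Xi_N$ be the classes of positive probability, with probabilities $p_i$ and supports $S_i$. Consider the following linear program in $x,e_1,\cdots,e_N$, where $X$ is either $K$ or the orthant $x\geqq0$.

$$
\begin{aligned}
&x\in X,\\
&A(x-\bar x)+Be_i=0,\qquad (e_i)_j\geqq0\ \text{ for } j\notin S_i,\qquad i=1,\cdots,N,\\
&z=c'(x-\bar x)+\sum_{i=1}^N p_if'e_i=\min.
\end{aligned}\tag{4}
$$

The point $x=\bar x$, $e_1=\cdots=e_N=0$ is feasible and has $z=0$. One may think of $e_i$ as a change of recourse shared by all $b$ in the $i$th class. The following lemma contains the only passage to a limit.

LEMMA 1. *Let $x,e_1,\cdots,e_N$ be feasible for* (4)*, with value $z$ and with $x\in K$. Put $x_t=\bar x+t(x-\bar x)$ for $0<t\leqq1$. Then*

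$$\limsup_{t\to0}\frac{F(x_t)-F(\bar x)}{t}\leqq z. \tag{5}$$

PROOF. For $b\in\Xi_i$ define

$$d_t(b)=\begin{cases}e_i&\text{if } \bar y(b)+te_i\geqq0,\\ y(b,x)-\bar y(b)&\text{otherwise.}\end{cases} \tag{6}$$

In both cases $A(x-\bar x)+Bd_t=0$ and $\bar y+td_t\geqq0$. Hence $\bar y+td_t$ is a feasible recourse for $x_t$, and

$$\frac{F(x_t)-F(\bar x)}{t}\leqq c'(x-\bar x)+Ef'd_t. \tag{7}$$

A coordinate of $e_i$ can be negative only where that of $\bar y(b)$ is positive. So for each $b\in\Xi_i$ we have $d_t(b)=e_i$ once $t$ is small enough. Also $|f'd_t|$ is bounded by the integrable function $\max_i|f'e_i|+|f'y(b,x)|+|f'\bar y(b)|$. By dominated convergence the right side of (7) tends to $z$.

By *optimal prices at $\bar x$* we mean a Borel function $\bar\pi=\bar\pi(b)$ that solves the dual of (2) at $x=\bar x$ for each $b\in\Xi$, and for which $\bar\pi'A$ is integrable.

THEOREM 1. *Under the assumptions of section* 1*, let $\bar x\in K$.*

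(i) *The point $\bar x$ is optimal if and only if there are optimal prices $\bar\pi$ at $\bar x$ such that*

$$[c'-E\bar\pi'A](x-\bar x)\geqq0\qquad\text{for all } x\in K. \tag{8}$$

(ii) *Suppose that $\Xi$ is finite and each of its points has positive probability, or that $K=\{x\geqq0:A_0x=b_0\}$. Then* (i) *also holds with* (8) *replaced by*

$$c'-E\bar\pi'A\geqq0,\qquad [c'-E\bar\pi'A]\bar x=0. \tag{9}$$

*In both parts, when $\bar x$ is optimal, the prices can be chosen to take only finitely many values.*

PROOF. Condition (9) says that the inequality in (8) holds for all $x\geqq0$. We therefore treat the two parts together, taking $X=K$ in (i) and $X=\{x\geqq0\}$ in (ii).

*Sufficiency.* For $x\in K$, duality gives

$$f'y(b,x)\geqq\bar\pi'(b-Ax)=f'\bar y-\bar\pi'A(x-\bar x). \tag{10}$$

Taking expectations, $F(x)-F(\bar x)\geqq[c'-E\bar\pi'A](x-\bar x)\geqq0$.

*Necessity.* Let $\bar x$ be optimal. Then $z\geqq0$ at every feasible point of (4). In (i) this is immediate from lemma 1. In (ii), if $K=\{x\geqq0:A_0x=b_0\}$, the equations of (4) already force $x\in K$. If instead $\Xi$ is finite, a single small $t>0$ makes $\bar y(b)+te_i\geqq0$ for all $i$ and all $b\in\Xi_i$. Then $x_t\in K$, and the lemma applies to $x_t,te_1,\cdots,te_N$, whose value is $tz$.

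Thus $(\bar x,0,\cdots,0)$ solves (4). Apply (b) to the equations of (4), and write the multiplier of the $i$th block as $p_i\pi_i$. We obtain

$$\Big[c'-\sum_{i=1}^Np_i\pi_i'A\Big](x-\bar x)+\sum_{i=1}^Np_i(f'-\pi_i'B)e_i\geqq0 \tag{11}$$

for all $x\in X$ and all $e_i$ that are nonnegative outside $S_i$.

Put $x=\bar x$ in (11) and vary one coordinate of one $e_i$ at a time. This shows that $f'-\pi_i'B$ is nonnegative and vanishes on $S_i$. By (a), $\pi_i$ solves the dual of (2) for every $b\in\Xi_i$, and we set $\bar\pi(b)=\pi_i$ there. On a class of probability zero, take a dual optimum for any one member; by (a) it serves for the whole class. Finally put every $e_i=0$ in (11). This gives $[c'-E\bar\pi'A](x-\bar x)\geqq0$ for all $x\in X$, and the proof is complete.

Part (i) is theorem 4 of [1] together with its converse, and part (ii) contains theorems 4′ and 6.

If $\bar x$ is interior to $K$, then (8) reads $c'-E\bar\pi'A=0$. This is the condition in theorem 2 of [1], now obtained without differentiability. The same condition characterizes optimality at a relative interior point, provided the affine hull of $K$ is $\{x:A_0x=b_0\}$. For then (8) gives $c'-E\bar\pi'A=\lambda'A_0$ for some $\lambda$, and adding $\lambda$ to the prices of the fixed constraints leaves the prices optimal.

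The saddle point form of the criterion follows at once. For Borel functions $y=y(b)\geqq0$ and $\pi=\pi(b)$, let

$$\phi(x,y,\pi)=c'x+E[f'y+\pi'(b-Ax-By)] \tag{12}$$

whenever the expectation exists, possibly as an infinite value.

THEOREM 2. *Under the assumptions of section* 1*, if $\bar x$ is optimal, then optimal prices $\bar\pi$ satisfying* (8) *also satisfy*

$$\phi(\bar x,\bar y,\pi)\leqq\phi(\bar x,\bar y,\bar\pi)\leqq\phi(x,y,\bar\pi) \tag{13}$$

*for all $x\in K$, all $y\geqq0$ and all $\pi$. Conversely, let $\bar x\in K$, let $\bar\pi$ be a Borel function with $\bar\pi'B\leqq f'$, and suppose that* (13) *holds whenever its members are defined. Then $\bar x$ is optimal, and $\bar\pi(b)$ solves the dual of* (2) *at $\bar x$ with probability one.*

PROOF. For every $\pi$ we have

$$\phi[x,y(b,x),\pi]=F(x), \tag{14}$$

so the first two members of (13) both equal $F(\bar x)$. For optimal prices $\bar\pi$, the integrand of $\phi(x,y,\bar\pi)$ is

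$$f'\bar y-\bar\pi'A(x-\bar x)+(f'-\bar\pi'B)y. \tag{15}$$

The last term is nonnegative, so (8) gives $\phi(x,y,\bar\pi)\geqq F(\bar x)$.

For the converse, the choice $y=y(b,x)$ in (13) gives $F(\bar x)\leqq F(x)$. Next, $\bar\pi'(b-A\bar x)\leqq f'\bar y$ for each $b$, while the choice $x=\bar x$, $y=0$ gives the opposite inequality between the expectations. Hence equality holds with probability one.

In theorem 3 of [1] the last member of (13) is evaluated only at $y=y(b,x)$. By (14), the inequalities then say exactly that $\bar x$ is optimal, which settles what that theorem asserts about $\bar x$. Its assertion that $\bar\pi$ is optimal needs $y$ to vary, as it does above. For example, with scalars $A=c=0$ and $B=f=b=1$, the price $\bar\pi=0$ is feasible and satisfies the restricted inequalities, but the optimal price is $1$.

Some hypothesis is also needed in part (ii) of theorem 1. Let $A=B=1$, $c=-1$, $f=0$, and let $b$ be uniform on $[1,2]$. Then $K=[0,1]$ and $\bar x=1$ is optimal. Every $b>1$ forces $\bar\pi(b)=0$, so (8) holds and (9) fails. This is the phenomenon treated by singular multipliers in [7].

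## 3. A computational test

With $X=K$, program (4) is a test that can be applied at any $\bar x\in K$. It depends on the distribution only through $K$ and the probabilities $p_i$ of the supports $S_i$. If its minimum is zero, its multipliers give prices satisfying (8), and $\bar x$ is optimal. Otherwise it has a feasible point with $z<0$, and lemma 1 shows that $F(x_t)<F(\bar x)$ for all small $t>0$.

We make no claim of efficiency. The number of classes may be large, and their probabilities may be hard to compute.

## 4. Discussion

The usual proof of necessity, as in [9], has three steps:

1. Identify the subgradients of the second-stage cost with its optimal prices.
2. Interchange subdifferentiation and expectation, by a theorem going back to Strassen [11].
3. Bring in the constraints on $x$ through normal cones and a sum rule.

The difficulty lies in the second step. Its recent treatment in [2], for example, uses a Hahn–Banach theorem for lattice-valued operators, the Radon–Nikodym theorem and measurable selection. The approach of [5] and [7] works instead with singular functionals on spaces of random variables. These theories cover far more general problems than ours.

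The proof above takes none of the three steps. It does not compute a directional derivative, or even use the convexity of $F$. It needs only the upper bound (7), which comes from exhibiting a feasible recourse. A single use of (b) then supplies the prices, and they are measurable and integrable because they are constant on each class. For finitely many $b$, this last step is essentially the duality argument of [1].

Several ingredients have precedents. Grouping scenarios that share an optimal dual vector is the basis of the partition method of Song and Luedtke [10]. Ramirez-Pico and Moreno [6] extend it to general distributions, and show that a finite partition reproduces the value of $F$ at a given point. The closest work known to us is that of Forcier and Leclère [3], who use the normal fan of the dual polyhedron to construct partitions that reproduce first-order information as well. Changing a random vector on a set of vanishing probability, as in (6), is a familiar device for integral functionals; see [5, lemma 12].

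What we have not seen elsewhere is the use of the primal supports, together with (6), to reduce the whole criterion to one application of finite linear programming duality. The reduction depends on $A$, $B$ and $f$ being nonrandom, and we claim nothing beyond that case.
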